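# Geometry-Adaptive Clustering at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact clustering of $n$ independent subgaussian observations in $\mathbb R^p$, for an arbitrary arrangement of the centers and arbitrary group sizes. Call a family of groups *opaque* if its diameter is below the noise level of pairwise distances and the top eigenvalue of its scatter matrix is below the noise level of its own Gram matrix. We give a polynomial-time estimator that recovers the partition whenever no family of two or more groups is opaque. Conversely, for isotropic Gaussian noise and $p\ge n$, every such opaque family contains a subfamily that low-degree polynomials cannot cluster. Up to logarithmic factors, this determines for every configuration the noise level up to which all its sub-mixtures can be clustered efficiently. In particular, the number of groups in the known separation rates can be replaced by the size of the largest non-degenerate simplex among the centers. For balanced groups whose centers have bounded doubling dimension, the gap between statistical and computational rates is at most polylogarithmic.

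## 1 Introduction

Clustering consists in splitting observations $X_1,\dots,X_n\in\mathbb R^p$ into $K$ groups with nearby means. When $p$ exceeds $n$ and $K$ is large, the known efficient methods need much more signal than exhaustive search does. This paper asks which arrangements of the groups are responsible.

Royer [1] showed that a bias-corrected semidefinite relaxation of $K$-means recovers the partition under heteroscedastic subgaussian noise. For isotropic noise of variance $\sigma^2$ and equal groups with centers at least $\Delta$ apart, his condition reads
$$\Delta^2/\sigma^2\gtrsim K+\log n+\sqrt{(K+\log n)pK/n}.\tag{1}$$
He suggested that a computational gap might appear for $K\gg\log n$. Partial recovery bounds followed [2], as well as sharp constants for $K\lesssim\log n$ [3, 4, 5]. Even, Giraud and Verzelen [6, 7] confirmed the gap, also predicted in [8]. For $p\ge n$ and up to logarithms, exact $K$-means needs $\Delta^2/\sigma^2\gtrsim\sqrt{pK/n}$, while low-degree polynomials need $\Delta^2/\sigma^2\gtrsim\sqrt p\wedge\sqrt{pK^2/n}$. Lower dimensions are studied in [9].

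The low-degree bounds of [6, 7] concern one arrangement, in which the centers form an almost regular simplex. The matching upper bounds see the centers only through $\Delta$ and $K$. This leaves a factor of up to $\sqrt K$ undetermined for other arrangements, such as centers on a curve or at the leaves of a tree.

In this work we identify a geometric quantity $\Theta_*$, defined in (2), that settles the question for $p\ge n$. If $\Theta_*$ exceeds $\sigma^2\sqrt p$ by a polylogarithmic factor, one polynomial-time estimator clusters the configuration and every sub-mixture of it. If $\Theta_*$ is smaller than $\sigma^2\sqrt p$ by such a factor, low-degree polynomials fail on some sub-mixture. The upper bound holds in the full model of [1] and in every dimension.

Several ingredients have precedents. Recursive spectral projection goes back to [10, 11], and its benefit for tree-structured block models was shown in [12]. Filtering along many leading directions at once is used in [13]. Our comparison of two points along data-driven directions descends from the statistic $V(a,b)$ of [1, 14]. Our bias correction is dual to the assignment problem that Li, Kluger and Landa [15] use to estimate noise magnitudes. The lower bound starts from the cumulant inequality of [16] and the conditioning step of [7], and Lemma 3 is a vector-valued relative of the graph bounds of [17]. The new elements are the characterization itself, a refinement scheme that reaches an opaque family in $O(\log^2n)$ rounds, and a pruning argument that extracts a hard subfamily from any opaque one.

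**Notation.** We write $[n]=\{1,\dots,n\}$ and $\ell=\lceil\log_2n\rceil$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $|\cdot|_{op}$ and $|\cdot|_F$. The $i$-th largest singular value of $A$ is $\mathrm{sv}_i(A)$, equal to zero beyond the rank. For $I\subset[n]$, $X_I$ is the matrix with rows $X_a$, $a\in I$, and similarly for other vectors. The letters $C,c$, with or without indices, denote positive absolute constants, except when $c$ indexes a point or a vertex.

## 2 Probabilistic modeling and opaque families

We work in the model of [1]. For a centered vector $Y$, write $Y\sim\mathrm{subg}(\Sigma)$ if $\mathbb Ee^{x^TY}\le e^{x^T\Sigma x/2}$ for all $x$.

**Hypothesis 1.** *We have $X_a=\nu_a+E_a$, where the $\nu_a$ are deterministic and the $E_a\sim\mathrm{subg}(\Sigma_a)$ are independent and centered, with $|\Sigma_a|_{op}\le\sigma^2$ and $|\Sigma_a|_F\le\mathcal V^2$. There are a partition $\mathcal G=\{G_1,\dots,G_K\}$ of $[n]$, with $K\ge2$, and distinct centers $\mu_1,\dots,\mu_K$ such that $|\nu_a-\mu_k|\le\delta$ for $a\in G_k$.*

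Let $k(a)$ be the label of $a$, and put $n_k=|G_k|$, $m=\min_kn_k$, $\bar m=\max_kn_k$ and $\Delta=\min_{k\ne j}|\mu_k-\mu_j|$. The noise level of a Gram matrix of $s$ points is
$$\omega(s):=\sigma^2s+\mathcal V^2\sqrt s+\delta^2 .$$
Note that $\omega(s)$ increases and $\omega(s)/s$ decreases with $s$.

A *family* is a nonempty set $S\subset[K]$. Let $n_S=\sum_{k\in S}n_k$, and let $\operatorname{diam}(S)$ be the diameter of $\{\mu_k\}_{k\in S}$. For $\rho\ge0$ put
$$\lambda_\rho(S):=\min\Big\{\Big|\sum_{k\in S}n_k(\mu'_k-z)(\mu'_k-z)^T\Big|_{op}\ :\ z\in\mathbb R^p,\ |\mu'_k-\mu_k|\le\rho\Big\}.$$
Thus $\lambda_0(S)$ is the top eigenvalue of the scatter matrix of the family around its centroid.

**Definition 1.** *A family $S$ is $L$-opaque if $\operatorname{diam}^2(S)\le L\,\omega(1)$ and $\lambda_{\sqrt L\delta}(S)\le L\,\omega(n_S)$.*

When $\delta=0$, the relevant quantities are
$$\Theta(S):=\operatorname{diam}^2(S)\vee\frac{\lambda_0(S)}{\sqrt{n_S}},\qquad \Theta_*:=\min_{|S|\ge2}\Theta(S).\tag{2}$$
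Indeed, for isotropic noise with $p\ge n$ we have $\mathcal V^2=\sigma^2\sqrt p$ and $\sigma^2\sqrt{ps}\le\omega(s)\le2\sigma^2\sqrt{ps}$ for $s\le n$. Up to a factor 2, $S$ is then $L$-opaque exactly when $\Theta(S)\le L\sigma^2\sqrt p$.

## 3 Exact partition recovery in polynomial time

The estimator takes the bounds $\sigma>0$, $\mathcal V$ and $\delta$ as inputs. It does not use $K$, the group sizes or any information on the centers. Ties are broken by a fixed rule.

**Correction of the Gram matrix.** For $I\subset[n]$ with $|I|\ge2$, let $\widehat\Gamma^I$ be a diagonal matrix indexed by $I$ that solves the linear program
$$\text{maximize }\sum_{a\in I}\Gamma_{aa}\quad\text{subject to}\quad\Gamma_{aa}+\Gamma_{bb}\le|X_a-X_b|^2\ \text{ for all }a\ne b\text{ in }I.$$
Put $\hat d^I(a,b)=(|X_a-X_b|^2-\widehat\Gamma^I_{aa}-\widehat\Gamma^I_{bb})^{1/2}$ for $a\neq b$, and $\hat d^I(a,a)=0$.

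**Proposition 1.** *With probability at least $1-1/n$, the following holds for every $I$ that meets each group in zero or at least three points, and all $a,b\in I$:*
$$\big|\widehat\Gamma^I_{aa}-|E_a|^2\big|\le C\ell^2\omega(1),\qquad\big|\hat d^I(a,b)-|\mu_{k(a)}-\mu_{k(b)}|\big|\le\tau_0:=C_0\ell\sqrt{\omega(1)} .$$

**A test for a pair $(a,b)$.** The test runs in epochs $s=2^\ell,2^{\ell-1},\dots,1$. Epoch $s$ consists of rounds with ranks $r=s,s/2,\dots,1$. Number all rounds $t=1,\dots,T$, so that $T\le2\ell^2$, and let $(s_t,r_t)$ be the parameters of round $t$. Set
$$\epsilon_t=C_1\ell\sqrt{\omega(s_t)},\quad\xi_t=\sqrt{r_t\,\omega(s_t)/s_t},\quad\tau_t=C_2(\delta+\ell^{3/2}\xi_t),\quad h_t=6(T+1-t)+2 .$$
Assign each point other than $a,b$ independently and uniformly to one of $T$ batches $B_1,\dots,B_T$, and reject if some batch has fewer than two points. Round $t$ produces a matrix $U_t$ with $p$ rows. Given the earlier matrices, define
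$$V_t^I(c,d)=\frac{\hat d^I(c,d)}{\tau_0}\vee\max_{1\le i<t}\frac{|U_i^T(X_c-X_d)|}{\tau_i}.$$
Round $t$ has three steps.

1. Choose $a_t\in B_t$ minimizing $V_t^{[n]}(a,\cdot)$.
2. Let $N=N_t=\{c\in B_t:V_t^{B_t}(a_t,c)\le h_t-3\}$. If $|N|>s_t$, set $U_t=0$ and end the round.
3. Let $H$ be the centering matrix on $\mathbb R^N$ and $\widehat\Gamma$ the restriction of $\widehat\Gamma^{B_t}$ to $N$. Let $(\hat\lambda_i,w_i)$ be the eigenvalues, in decreasing order, and orthonormal eigenvectors of $\widehat\Lambda=H(X_NX_N^T-\widehat\Gamma)H$. Let $W$ have columns $w_i/\hat\lambda_i^{1/2}$ for those $i\le r_t$ with $\hat\lambda_i\ge2\epsilon_t^2$. Set $U_t=X_N^TW$.

The test accepts the pair if $V_{T+1}^{[n]}(a,b)\le1$.

**The estimator.** Put $m_0=C_3\ell^5$. If the set $\{b:\hat d^{[n]}(a,b)\le\tau_0\}$ has fewer than $m_0$ elements, link $a$ to these elements and set $a$ aside. On the sample of remaining points, run the test for each pair and link the accepted pairs. Let $\widehat{\mathcal G}$ be the partition into connected components. Computing it takes $O(n^2\ell^2)$ linear programs and eigendecompositions.

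**Theorem 1.** *Assume Hypothesis 1. For suitable absolute constants $C_0,\dots,C_4$ and $L=C_4\ell^{11}$, each of the following holds with probability at least $1-C/n$.*

*(i) If $m\ge m_0$, the test accepts every pair from the same group, and the labels of every accepted pair belong to a common $L$-opaque family.*

*(ii) If $m\ge3$ and no family of two or more groups is $L$-opaque, then $\widehat{\mathcal G}=\mathcal G$.*

In the procedure and its analysis, $n$ may be replaced by any upper bound on the sample size. Part (i) needs no separation assumption, so groups that cannot be resolved do not spoil the rest of the sample.

**Adaptation to the geometry of the centers.** Call a sequence of distinct centers a *fat simplex* if each term after the first is far from the affine hull of its predecessors, namely at least one eighth of the diameter of the sequence. Let $q$ be the largest length of a fat simplex.

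**Corollary 1.** *Assume Hypothesis 1 and $m\ge3$, and put $n_*=n\wedge(qm+2\bar m)$. If*
$$m\Delta^2\ge C\ell^{11}\big(\sigma^2n_*+\mathcal V^2\sqrt{n_*}+m\delta^2\big),$$
*then $\widehat{\mathcal G}=\mathcal G$ with probability at least $1-C/n$.*

Up to logarithms, this improves the main theorem of [1] by replacing $n$ with $n_*$. For equal groups, isotropic noise and $\delta=0$, condition (1) becomes
$$\Delta^2/\sigma^2\gtrsim\ell^{11}\big(q+\sqrt{q\,pK/n}\big).\tag{3}$$
Always $q\le K$. If the centers span an affine space of dimension $d$, then $q\le d+1$. If they have doubling constant $\kappa$, then $q\le\kappa^5$, because the points of a fat simplex are separated by one eighth of their diameter.

For bounded $q$, (3) is the statistical rate of [6] up to logarithms, whatever $K$ is. With $K=\sqrt n$ and $p\ge n$, the required $\Delta^2$ is then smaller than in (1) and [6, 7] by a factor $n^{1/4}$, up to logarithms.

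## 4 Optimality for every geometry

Fix any centers and sizes. For a family $S$ and $z\in\mathbb R^p$, let $\mathbb P_{S,z}$ be the law of the sub-mixture
$$X_a=\Omega(\mu_{k_a}-z)+\sigma Z_a,\qquad a=1,\dots,n_S .$$
The labels $k_a\in S$ have law $(n_k/n_S)_{k\in S}$, the $Z_a$ are standard Gaussian vectors, and $\Omega\in\mathbb R^{p\times p}$ has $N(0,1/p)$ entries. All these variables are independent. When $K\ll p$, the matrix $\Omega$ nearly preserves the geometry of the centers while hiding their orientation.

As in [6, 7, 16], we measure hardness by the error of low-degree polynomials in estimating a function of the labels, such as $\mathbf 1\{k_1=k_2\}$.

**Theorem 2.** *Let $D\ge1$ be an integer and $\varepsilon\in(0,1)$. Let $S$ be a family of at least two groups with*
$$\Theta(S)\le\frac{c\,\varepsilon\,\sigma^2\sqrt p}{D^4\ell}.$$
*There are $z\in\mathbb R^p$ and $S'\subset S$, with $|S'|\ge2$ and $n_{S'}\ge\frac34n_S$, such that under $\mathbb P_{S',z}$ every function $x=x(k_1,k_2)$ and every polynomial $f$ of degree at most $D$ satisfy*
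$$\mathbb E(f(X)-x)^2\ge(1-\varepsilon^2)\operatorname{Var}(x).$$

The two theorems match in the same model.

**Corollary 2.** *Consider any centers and sizes with $p\ge n$ and $m\ge C\ell$.*

*(i) If $\Theta_*\ge C\ell^{11}\sigma^2\sqrt p$, then under every $\mathbb P_{S,z}$ with $|S|\ge2$ the estimator recovers the partition with probability at least $1-C/n$.*

*(ii) If $\Theta_*\le c\,\ell^{-10}\sigma^2\sqrt p$, then under some $\mathbb P_{S,z}$ with $|S|\ge2$ every polynomial of degree at most $\ell^2$ estimates $x=\mathbf 1\{k_1=k_2\}$ with mean squared error at least $(1-\ell^{-2})\operatorname{Var}(x)$.*

**Examples.** A regular simplex with equal groups has $\Theta_*\asymp\Delta^2(1+\sqrt{m/K})$, which gives back the threshold of [6, 7]. Two groups of sizes $m\le\bar m$ have $\Theta_*\asymp\Delta^2(1+m/\sqrt{\bar m})$. More generally, take any class of configurations that is closed under deleting groups. Its worst-case low-degree threshold is given by the infimum of $\Theta_*$ over the class, and the same estimator attains it for all such classes.

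**Scope.** The passage to a sub-mixture is part of the statement. We do not claim that the full mixture is hard when $\Theta_*$ is small, since distant groups may reveal the directions that separate an opaque family. Failure of low-degree polynomials is standard evidence of hardness, but it is not a lower bound against all algorithms.

## 5 Conclusion

Up to logarithmic factors, opaque families are the only obstruction to efficient clustering. For isotropic Gaussian noise in high dimension, each of them contains a sub-mixture that is hard for low-degree polynomials. The gap suggested in [1] is therefore governed by the geometry of the centers, and for balanced groups it requires a large fat simplex.

We have not optimized the logarithms, and for $K\lesssim\log n$ the semidefinite estimators of [1, 4, 5] have sharper guarantees. For $p<n$ both theorems remain valid but need not match.

# Appendix

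## A Intermediate results

### A.1 Uniform control of the noise

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all $s\ge1$ and all $I\subset[n]$ with $|I|\le s$:*

*(a) the off-diagonal part of $E_IE_I^T$ has operator norm at most $C\ell\,\omega(s)$;*

*(b) $|E_I\Pi|_{op}^2\le C\ell\sigma^2s$ whenever $\Pi$ is the orthogonal projector on the span of at most $3s$ of the vectors $\nu_a,\mu_k$;*

*(c) $|E_I\Sigma_c^{1/2}|_{op}^2\le C\ell\,\omega(s)^2/s$ for all $c\in[n]$.*

### A.2 The directions found in one round

**Lemma 2.** *Work on $\mathcal E$, with $C_1$ large enough. Consider a round with $|N|\le s_t$ whose batch contains at least three points of each group. Let $\Pi$ be a projector as in Lemma 1(b), for $s=s_t$, whose range contains $\nu_c$ for all $c\in N$. Let $P$ be the orthogonal projector on the range of $\Pi U_t$, and put $A=H\nu_N$. Then:*

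*(a) $|Py|/\sqrt2\le|U_t^Ty|\le2|y|$ for all $y$ in the range of $\Pi$;*

*(b) $|A(\mathrm{Id}-P)|_{op}\le\mathrm{sv}_{r_t+1}(A)+4\epsilon_t$;*

*(c) $|\Sigma_c^{1/2}U_t|_{op}^2\le C\omega(s_t)/s_t$ for all $c\in[n]$.*

### A.3 A subfamily with small graph moments

Multigraphs may have loops and parallel edges.

**Proposition 2.** *Let $|S|\ge2$, $\zeta=n_S^{-1/2}$ and $M=18D^2(\ell+2)$. There are $z$ and $S'\subset S$, with $|S'|\ge2$ and $n_{S'}\ge\frac34n_S$, such that the vectors $\theta_k=(\mu_k-z)/\sqrt{\Theta(S)}$ have the following property.*

*Take a multigraph with $e\le D$ edges whose vertices consist of roots and of $v$ free vertices, each free vertex being joined by a path to a root. Give the roots arbitrary labels in $S'$, and the free vertices independent labels with law $(n_k/n_{S'})_{k\in S'}$. Then*
$$\Big|\mathbb E\prod_{\text{edges }cd}\langle\theta_{k_c},\theta_{k_d}\rangle\Big|\le(2M)^e\zeta^v .$$

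## B Main proofs

### B.1 Proof of Proposition 1: the correction

Work on $\mathcal E$. For $a\ne b$ put $d_{ab}=|\nu_a-\nu_b|$ and $u_{ab}=|X_a-X_b|^2-|E_a|^2-|E_b|^2$. Lemma 1(a,b) with $s=2$ gives
$$|u_{ab}-d_{ab}^2|\le C\sigma\sqrt\ell\,d_{ab}+C\ell\,\omega(1).\tag{4}$$
Hence, for some $\eta=C\ell\,\omega(1)$, we have $u_{ab}\ge-\eta$ for all pairs and $u_{ab}\le\eta$ within groups.

Set $y_a=(\widehat\Gamma^I_{aa}-|E_a|^2+\eta/2)/(4\eta)$. The vector $y$ maximizes $\sum_ay_a$ under the constraints $y_a+y_b\le u'_{ab}:=(u_{ab}+\eta)/(4\eta)$. Here $u'_{ab}\ge0$ for all pairs, and $u'_{ab}\le1/2$ within groups.

For small $t>0$, the map $\varphi(x)=x-t\sinh x$ is odd, nondecreasing and 1-Lipschitz on a symmetric interval containing all the $y_a$. So
$$\varphi(y_a)+\varphi(y_b)=\varphi(y_a)-\varphi(-y_b)\le(y_a+y_b)_+\le u'_{ab}.$$
Thus $(\varphi(y_a))_a$ is feasible, and optimality of $y$ gives $\sum_{a\in I}\sinh y_a\ge0$.

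We claim that every nonempty $g=I\cap G_k$ satisfies
$$\sum_{a\in g}\sinh y_a\le C|g|-c\sum_{a\in g}e^{|y_a|}.\tag{5}$$
This is clear if $\max_gy_a\le1$. Otherwise let $a_0$ attain the maximum. The other members of $g$ satisfy $y_b\le1/2-y_{a_0}<0$, and there are at least two of them. With $Z=\sum_{b\in g\setminus\{a_0\}}e^{|y_b|}$ we get $e^{y_{a_0}}\le\frac{\sqrt e}2Z\le0.83Z$. The left side of (5) is then at most $(|g|+0.83Z-Z)/2$, while $\sum_ge^{|y_a|}\le1.83Z$. This proves (5).

Summing (5) over the groups yields $\sum_Ie^{|y_a|}\le Cn$. So $|y_a|\le C\ell$, which is the first assertion. Together with (4) it gives
$$|\hat d^I(a,b)^2-d_{ab}^2|\le C\sigma\sqrt\ell\,d_{ab}+C\ell^2\omega(1),$$
whence $|\hat d^I(a,b)-d_{ab}|\le C\ell\sqrt{\omega(1)}$. Finally, $d_{ab}$ is within $2\delta\le2\sqrt{\omega(1)}$ of the distance between the centers. ∎

### B.2 Proof of Lemma 2

Drop the index $t$ and put $\tilde A=HX_N\Pi=A+HE_N\Pi$. Since $\nu_N(\mathrm{Id}-\Pi)=0$,
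$$\widehat\Lambda-\tilde A\tilde A^T=H\big(E_NE_N^T-\widehat\Gamma-E_N\Pi E_N^T\big)H .$$
By Lemma 1 and Proposition 1, for $C_1$ large,
$$|\tilde A-A|_{op}\le\epsilon,\qquad|\widehat\Lambda-\tilde A\tilde A^T|_{op}\le\epsilon^2 .$$
We have $HW=W$, $W^T\widehat\Lambda W=\mathrm{Id}$ and $|W|_{op}^2\le1/(2\epsilon^2)$. So $\Pi U=\tilde A^TW$ has all its singular values in $[\sqrt{1/2},\sqrt{3/2}]$. This proves (a).

Let $Q$ be the orthogonal projector on the range of $W$. Then $Q\tilde A(\mathrm{Id}-P)=0$. Each eigenvalue of $\widehat\Lambda$ not used in $W$ is below $2\epsilon^2$ or, by Weyl's inequality, at most $\mathrm{sv}_{r+1}(\tilde A)^2+\epsilon^2$. Therefore
$$|\tilde A(\mathrm{Id}-P)|_{op}^2\le|(\mathrm{Id}-Q)\tilde A|_{op}^2\le\mathrm{sv}_{r+1}(\tilde A)^2+3\epsilon^2 .$$
Taking square roots and replacing $\tilde A$ by $A$ on both sides gives (b).

For (c), write $U=A^TW+E_N^TW$. We have $|A^TW|_{op}\le\sqrt{3/2}+\sqrt{1/2}\le2$, so Lemma 1(c) gives
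$$|\Sigma_c^{1/2}U|_{op}\le2\sigma+\frac{C\sqrt\ell\,\omega(s)}{\sqrt s\,\epsilon}\le C\sqrt{\omega(s)/s}.\qquad∎$$

### B.3 Proof of Theorem 1(i)

**Step 1: the good event.** We work on $\mathcal E$. Since $m\ge C_3\ell^5$, Chernoff's inequality shows that with probability at least $1-1/n$, for all tested pairs and all $t,j$,
$$(1-1/\ell)\,n_j/T\le|B_t\cap G_j|\le(1+1/\ell)\,n_j/T.\tag{6}$$
In particular, every batch contains at least three points of each group.

Condition on the batches. For $\alpha\in B_1\times\dots\times B_t$, let $U_t^\alpha$ be the matrix obtained when $a_1,\dots,a_t$ are forced to equal $\alpha$. It is a function of the observations in $B_1\cup\dots\cup B_t$ only. For $c$ outside these batches, inequality (16) of Appendix C gives, with probability at least $1-e^{-x}$,
$$|(U_t^\alpha)^TE_c|^2\le(2r_t+3x)\,|\Sigma_c^{1/2}U_t^\alpha|_{op}^2 .$$
There are at most $Tn^{T+3}$ choices of $(a,b,c,t,\alpha)$. With $x=C\ell^3$, all these inequalities hold with probability at least $1-1/n$.

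The actual $U_t$ is one of the $U_t^\alpha$, so Lemma 2(c) gives $|U_t^TE_c|\le C\ell^{3/2}\xi_t$. Lemma 2(a), with $\nu_c$ and $\mu_{k(c)}$ added to the range of $\Pi$, gives $|U_t^T(\nu_c-\mu_{k(c)})|\le2\delta$. Both bounds are trivial if $U_t=0$. Hence, for $C_2$ large,
$$|U_t^T(X_c-\mu_{k(c)})|\le\tau_t/2\qquad\text{for all }c\notin B_1\cup\dots\cup B_t.\tag{7}$$
The rest of the proof is deterministic.

**Step 2: comparison with families.** Define on $[K]$ the pseudometric
$$\bar V_t(j,j')=\frac{|\mu_j-\mu_{j'}|}{\tau_0}\vee\max_{1\le i<t}\frac{|U_i^T(\mu_j-\mu_{j'})|}{\tau_i}.$$
Let $I$ be $[n]$ or $B_t$, and let $c,d\in I$ lie outside $B_1\cup\dots\cup B_{t-1}$. By Proposition 1 and (7),
$$|V_t^I(c,d)-\bar V_t(k(c),k(d))|\le1.\tag{8}$$
In particular, pairs from the same group are accepted.

Put $k=k(a)$ and $S_t=\{j:\bar V_t(k,j)\le h_t\}$ for $t\le T+1$. These families decrease with $t$ and contain $k$. Their diameters are at most $2h_1\tau_0\le C\ell^3\sqrt{\omega(1)}$. If $(a,b)$ is accepted, then $k(b)\in S_{T+1}$ by (8), since $h_{T+1}=2$. It therefore suffices to show that some $S_t$ is $L$-opaque.

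The batch $B_t$ contains a point of $G_k$, so $V_t^{[n]}(a,a_t)\le1$ and $\bar V_t(k,k(a_t))\le2$. For $c\in B_t$, the value $V_t^{B_t}(a_t,c)$ is thus within 3 of $\bar V_t(k,k(c))$. Since $\bar V_t\le\bar V_{t+1}$ and $h_{t+1}=h_t-6$,
$$\bigcup_{j\in S_{t+1}}(B_t\cap G_j)\ \subset\ N_t\ \subset\ \bigcup_{j\in S_t}(B_t\cap G_j).\tag{9}$$

**Step 3: one round.** Write $\beta_\rho(S)=\lambda_\rho(S)^{1/2}$. This is the smallest operator norm of a matrix with rows $\mu'_{k(c)}-z$, indexed by the points $c$ with $k(c)\in S$, where $|\mu'_j-\mu_j|\le\rho$. It increases with $S$ and decreases with $\rho$. Moving each $\mu'_j$ toward $\mu_j$ by at most $\rho'$ shows that
$$\beta_\rho(S)\le\beta_{\rho+\rho'}(S)+\rho'\sqrt{n_S}.\tag{10}$$

Suppose $n_{S_t}\le s_t$, so that $|N_t|\le s_t$. Apply Lemma 2 with $\Pi$ projecting on the span of the $\nu_c$, $c\in N_t$, and the $\mu_j$, $j\in S_t$.

For any $\rho$, take $(\mu',z)$ attaining $\beta_\rho(S_t)$. Then $A=HA_1+HA_2$, where $A_1$ has rows $\mu'_{k(c)}-z$ and the rows of $A_2$ have norm at most $\rho+\delta$. We bound $|A_1|_{op}$ by (6) and (9), and use $\mathrm{sv}_{r+1}(HA_2)\le|A_2|_F/\sqrt r$. This gives
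$$\mathrm{sv}_{r_t+1}(A)\le\sqrt{\frac{1+1/\ell}T}\,\beta_\rho(S_t)+(\rho+\delta)\sqrt{s_t/r_t}.\tag{11}$$

Next, for $j\in S_{t+1}$, let $\bar\nu_j$ be the average of $\nu_c$ over $B_t\cap G_j$, and let $\bar\nu$ be the average over $N_t$. Put
$$\mu''_j=P\mu_k+(\mathrm{Id}-P)\bar\nu_j,\qquad z''=P\mu_k+(\mathrm{Id}-P)\bar\nu .$$
By Lemma 2(a) and the definition of $S_{t+1}$,
$$|\mu''_j-\mu_j|\le|P(\mu_j-\mu_k)|+\delta\le\sqrt2h_1\tau_t+\delta\le\rho_t:=2h_1\tau_t .$$
By (9), $\mu''_j-z''$ is the average of the rows of $A(\mathrm{Id}-P)$ indexed by $B_t\cap G_j$. Jensen's inequality, (6) and Lemma 2(b) then give
$$\beta_{\rho_t}(S_{t+1})\le\sqrt{\frac T{1-1/\ell}}\,\big(\mathrm{sv}_{r_t+1}(A)+4\epsilon_t\big).\tag{12}$$

**Step 4: one epoch.** Suppose that $n_{S_t}\le s$ at the start of epoch $s$, and hence throughout it. Write $b_t=\beta_{\rho_t}(S_{t+1})$.

In the first round $r_t=s$, so $\mathrm{sv}_{r_t+1}(A)=0$ and $b_t\le C\ell^2\sqrt{\omega(s)}$. In that round we also have $\xi_t=\sqrt{\omega(s)}\ge\delta$.

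In a later round with $\xi_t\ge\delta$, we have $\xi_{t-1}=\sqrt2\xi_t$, so $\rho_{t-1}+\delta\le C\ell^{7/2}\xi_t$. Moreover $\xi_t\sqrt{s/r_t}=\sqrt{\omega(s)}$. Combining (12) with (11) for $\rho=\rho_{t-1}$ gives
$$b_t\le(1+C/\ell)\,b_{t-1}+C\ell^{9/2}\sqrt{\omega(s)} .$$

Let $t$ be the last round of the epoch with $\xi_t\ge\delta$. An epoch has at most $\ell+1$ rounds, so $b_t\le C\ell^{11/2}\sqrt{\omega(s)}$. Either $r_t=1$ or $\xi_t<\sqrt2\delta$, so $\rho_t\le C\ell^{7/2}(\delta+\sqrt{\omega(s)/s})$. By (10) and monotonicity, the family $S$ reached at the end of the epoch satisfies
$$\lambda_{C\ell^{7/2}\delta}(S)\le C\ell^{11}\omega(s).$$

If $n_S>s/2$, then $\omega(s)\le2\omega(n_S)$, and $S$ is $L$-opaque for $C_4$ large. Otherwise the next epoch starts with the required size bound. That bound holds in the first epoch, and it cannot hold for $s=1$ because $n_S\ge m$. So some epoch ends with an $L$-opaque family. ∎

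### B.4 Proof of Theorem 1(ii)

Suppose that $n_k<m_0$ and $|\mu_k-\mu_j|\le2\tau_0$ for some $j\ne k$. Taking $z=\mu_j$ gives $\lambda_0(\{k,j\})\le4m_0\tau_0^2\le C\ell^7\omega(1)$. Then $\{k,j\}$ is $L$-opaque, contrary to the assumption.

By Proposition 1, on $\mathcal E$ each point in a group of size less than $m_0$ therefore has exactly that group as its $\tau_0$-neighborhood. Every other point has at least $m_0$ neighbors. So the small groups are recovered, and the remaining sample is the deterministic union of the other groups. We apply part (i), whose proof does not use $K\ge2$, to that sample. A pair is accepted if and only if its labels agree. ∎

### B.5 Proof of Corollary 1

The assumption gives $\rho:=\sqrt L\delta\le\Delta/8$. Let $|S|\ge2$, and let $(\mu',z)$ attain $\lambda_\rho(S)$. Any two of the $\mu'_k$ are at least $3\Delta/4$ apart, so one is at distance at least $3\Delta/8$ from $z$. Thus $\lambda_\rho(S)\ge m\Delta^2/8$, which exceeds $L\omega(n_S)$ when $n_S\le n_*$.

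Now let $n_S>n_*$, so that $n_*=qm+2\bar m$. At most one center is at distance less than $\Delta/2$ from $z$, and the others carry at least $n_S/2$ points. Hence for some $i\ge0$ and $R=2^{i-1}\Delta$, the centers of $S$ in the shell $R\le|\mu-z|<2R$ carry at least $2^{-i-2}n_S$ points.

Pick centers in this shell, each at distance at least $R/2$ from the affine hull of the previous ones, until this is no longer possible. They form a fat simplex, so there are at most $q$ of them. Let $F$ be the linear span of their differences with $z$.

For each center of $S$ in the shell, $\mu_k-z$ is within $R/2$ of $F$. So the projection of $\mu'_k-z$ on $F$ has norm at least $\sqrt3R/2-\rho\ge R/2$. Taking the trace of the scatter matrix over $F$ gives
$$q\,\lambda_\rho(S)\ge2^{-i-2}n_SR^2/4\ge n_S\Delta^2/64 .$$
On the other hand, $L\omega(n_S)\le L\omega(n_*)\,n_S/(qm)<n_S\Delta^2/(64q)$ by the assumption. So $S$ is not $L$-opaque, and Theorem 1(ii) applies. ∎

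### B.6 Proof of Proposition 2: pruning

Put $\pi_k=n_k/n_S$. Note that $v\le e$ in the statement.

**A dominant group.** Suppose $\pi_k>3/4$ for some $k$. Take $S'=\{k,j\}$ for any other $j\in S$, and $z=\mu_k$. Then $\theta_k=0$, $|\theta_j|\le1$ and
$$\frac{n_j}{n_{S'}}|\theta_j|^2=\frac{\lambda_0(S')}{n_k\Theta(S)}\le\frac{\lambda_0(S)}{n_k\Theta(S)}\le\frac43\zeta .$$
Choose a spanning forest with one root per tree, bound the other edges by 1, and integrate out the free vertices starting from the leaves. This gives the bound $(4\zeta/3)^v$, which suffices.

From now on all $\pi_k\le3/4$, and $z$ is the centroid $\sum_k\pi_k\mu_k$. Expectations are over independent labels with law $\pi$, and $\|\cdot\|$ is the norm of $L^2(\pi)$. By (2),
$$|\theta_k|\le1,\qquad\mathbb E\,\theta_k\theta_k^T\preccurlyeq\zeta\,\mathrm{Id}.$$
For operators $Q_k$ and vectors $y_k$, the Cauchy–Schwarz inequality then gives
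$$\big|\mathbb E[\theta_k\theta_k^T\otimes Q_k]\big|_{op}\le\zeta\max_k|Q_k|_{op},\qquad\big|\mathbb E[\theta_k\otimes y_k]\big|\le\sqrt\zeta\,\|y\|.\tag{13}$$

**Step 1: networks without bridges.** A *network* is a multigraph with some half-edges, called *legs*, and with a function $\psi_c$ from $S$ to a Euclidean space at each vertex $c$. Its tensor is
$$\mathsf T=\mathbb E\Big[\prod_{\text{edges }cd}\langle\theta_{k_c},\theta_{k_d}\rangle\ \bigotimes_c\big(\theta_{k_c}^{\otimes\,\mathrm{legs}(c)}\otimes\psi_c(k_c)\big)\Big].$$
It is *tight* if every nonempty set of vertices is left by at least two edges or legs. Below, $|\psi_c|\le1$ is meant pointwise.

**Lemma 3.** *Consider a connected network with $v$ vertices.*

*(a) Suppose it is tight and all $|\psi_c|\le1$. Split the legs into two nonempty sets, inputs and outputs, and count the $\psi$-factors as outputs. Then $|\mathsf T|_{op}\le\zeta^v$.*

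*(b) Suppose it has exactly one leg and no bridge. If $|\psi_d|\le1$ for all $d\ne c$, then $|\mathsf T|\le\zeta^{v-1/2}\|\psi_c\|$.*

*Proof.* (a) We use induction on $v$. Delete a vertex $c$ that carries an output leg, and turn the edges joining it to other vertices into new legs. The remaining components are tight, with tensors $\mathsf T_i$ and $v_i$ vertices.

Let $\mathsf T_i[y]$ be $\mathsf T_i$ with all new legs contracted against $y$, where $|y|\le1$. Each component has at least two legs, at least one of them new. So its new legs can be declared inputs or outputs in such a way that both sets of legs are nonempty. Contraction does not increase the operator norm, and induction gives $|\mathsf T_i[y]|_{op}\le\zeta^{v_i}$.

If $c$ also carries an input leg, as it does when $v=1$, then $\mathsf T=\mathbb E[\theta_k\theta_k^T\otimes Q_k]$ with $|Q_k|_{op}\le\zeta^{v-1}$. Otherwise some component, say the first, has an original input leg. Declare all its new legs outputs. Then
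$$\mathsf T=\mathbb E[\theta_k\theta_k^T\otimes Q_k]\,(\mathsf T_1\otimes\mathrm{Id}),$$
where $\theta_k^T$ contracts one new leg of $\mathsf T_1$, $|\mathsf T_1|_{op}\le\zeta^{v_1}$ and $|Q_k|_{op}\le\zeta^{v-1-v_1}$. In both cases (13) concludes.

(b) Delete the given vertex $c$ in the same way. The components are tight because there is no bridge. If $c$ carries the leg, then (a) gives $\mathsf T=\mathbb E[\theta_k\otimes y_k]$ with $|y_k|\le\zeta^{v-1}|\psi_c(k)|$. If the first component carries the leg, declare its new legs inputs and the original leg an output. Then $\mathsf T=(\mathsf T_1\otimes\mathrm{Id})\,\mathbb E[\theta_k\otimes y_k]$ with $|y_k|\le\zeta^{v-1-v_1}|\psi_c(k)|$. In both cases (a) and (13) conclude. ∎

**Step 2: a recursion for bridges.** Lemma 3 gives no pointwise control of the part of a graph that hangs from a bridge. We obtain such control by deleting a few groups.

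A *branch* $\mathsf H$ is a connected multigraph with exactly one leg. Let $v(\mathsf H)$ be its number of vertices and $e(\mathsf H)$ its number of edges, the leg included. We consider the finitely many isomorphism classes with $e(\mathsf H)\le D$. For $R\subset S$, let $\mathsf T_{\mathsf H}^R$ be the tensor of $\mathsf H$ with every $\psi_c=\mathbf 1_R$, and put
$$\phi^R_{\mathsf H}(k)=2D\,M^{-e(\mathsf H)}\zeta^{-v(\mathsf H)}\langle\theta_k,\mathsf T_{\mathsf H}^R\rangle .$$
We regard $\phi^R(k)$ as a Euclidean vector indexed by branches.

Delete the bridges of $\mathsf H$, and let $\mathsf J$ be the component of the vertex $o$ that carries the leg. Let $e(\mathsf J)$ count its edges, without the leg. The rest of $\mathsf H$ consists of smaller branches $\mathsf H_1,\dots,\mathsf H_u$ attached at vertices $c_1,\dots,c_u$ of $\mathsf J$. Fix one such description for each $\mathsf H$, and call $(\mathsf J,o,c_1,\dots,c_u)$ its *shape*. Integrating out the $\mathsf H_i$ shows that $\phi^R=F(R,\phi^R)$, where
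$$F(R,\phi)_{\mathsf H}(k)=\frac{(2D)^{1-u}}{M^{1+e(\mathsf J)}\zeta^{v(\mathsf J)}}\ \mathbb E\Big[\langle\theta_k,\theta_{k_o}\rangle\prod_{cd\in\mathsf J}\langle\theta_{k_c},\theta_{k_d}\rangle\prod_{c\in\mathsf J}\mathbf 1_R(k_c)\prod_{i\le u}\phi_{\mathsf H_i}(k_{c_i})\Big].$$

We claim that if $|\phi|,|\phi'|\le1$ pointwise, then
$$\|F(R,\phi)-F(R',\phi')\|\le\eta\big(\pi(R\triangle R')^{1/2}+\|\phi-\phi'\|\big),\qquad\eta=\frac1{6(\ell+2)}.\tag{14}$$

Fix a shape, and let $u_c$ be the number of branches attached at $c$. The expectations above, for the branches of this shape, are distinct coordinates of one tensor. This is the tensor of $\mathsf J$ with $\psi_c=\mathbf 1_R\,\phi^{\otimes u_c}$, its leg contracted against $\theta_k$. Replace the $\psi_c$ one at a time by $\psi'_c=\mathbf 1_{R'}\,\phi'^{\otimes u_c}$, and apply Lemma 3(b) to each difference. Taking the $L^2(\pi)$ norm in $k$ gives one more factor $\sqrt\zeta$. So the total change has norm at most
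$$\zeta^{v(\mathsf J)}\sum_c\|\psi_c-\psi'_c\|\le\zeta^{v(\mathsf J)}D\big(\pi(R\triangle R')^{1/2}+\|\phi-\phi'\|\big),$$
where we used $v(\mathsf J)\le D$ and $u\le D$.

There are at most $(i+1)D^{2i}\le(2D^2)^i$ shapes with $e(\mathsf J)+u=i$. For each of them, $(2D)^{1-u}M^{-1-e(\mathsf J)}\le(2D/M)(2D)^{-i}$. The squares of these coefficients sum to at most $8D^2/M^2$. Since $\sqrt8D^2/M\le\eta$, this proves (14).

**Step 3: deleting groups.** Let $\mathrm{clip}$ be the pointwise projection on the unit ball. By (14) and the contraction principle, there is a unique $\chi^R$ with $\chi^R=\mathrm{clip}\,F(R,\chi^R)$. Moreover $\chi^\emptyset=0$, and
$$\|\chi^R-\chi^{R'}\|\le2\eta\,\pi(R\triangle R')^{1/2}.\tag{15}$$
Put $R_{-1}=\emptyset$, $R_0=S$ and, for $i\ge0$,
$$R_{i+1}=\Big\{k\in R_i:|\chi^{R_i}(k)|\le\frac{i+1}{\ell+2}\Big\}.$$
Every $k\in R_i\setminus R_{i+1}$ satisfies $|\chi^{R_i}(k)-\chi^{R_{i-1}}(k)|>1/(\ell+2)$. Markov's inequality and (15) give
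$$\pi(R_i\setminus R_{i+1})\le\tfrac19\,\pi(R_{i-1}\triangle R_i),\qquad\text{so}\qquad\pi(R_i\setminus R_{i+1})\le9^{-i-1}.$$
Every group has mass at least $1/n\ge2^{-\ell}$. Hence $R_{\ell+1}=R_\ell$, and we call this family $S'$. Its mass is at least $7/8$, so it contains at least two groups.

On $S'$ we have $|\chi^{S'}|<1$, so the clipping is inactive there. The coordinate $F(S',\phi)_{\mathsf H}$ involves only the values on $S'$ of coordinates with fewer edges. Induction on $e(\mathsf H)$ therefore gives $\chi^{S'}=\phi^{S'}$ on $S'$. In particular,
$$|\langle\theta_k,\mathsf T_{\mathsf H}^{S'}\rangle|\le M^{e(\mathsf H)}\zeta^{v(\mathsf H)}\qquad\text{for all }k\in S'\text{ and all branches }\mathsf H.$$

**Step 4: general graphs.** Take a multigraph as in the proposition. Draw the free labels from $\pi$ and insert a factor $\mathbf 1_{S'}$ at each free vertex. To decompose the graph, merge the roots into one vertex, and let $\mathsf J$ be the component of this vertex after deleting the bridges.

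The rest consists of branches attached to roots or to free vertices of $\mathsf J$. By Step 3, integrating out a branch $\mathsf H$ leaves a function of one label, bounded on $S'$ by $M^{e(\mathsf H)}\zeta^{v(\mathsf H)}$.

The free vertices of $\mathsf J$ form tight connected networks whose legs are the edges to the roots. We absorb the normalized branch factors and the indicators into scalar functions $\psi_c$, and apply Lemma 3(a). Edges between roots contribute at most 1. The expectation is thus at most $M^e\zeta^v$ in absolute value. Dividing by $\pi(S')^v\ge2^{-e}$ completes the proof. ∎

### B.7 Proof of Theorem 2

Take $S'$ and $z$ from Proposition 2, and assume without loss of generality that $\mathbb Ex=0$. Write $X/\sigma=Y+Z$, where $Y$ is the signal matrix. Theorem 2.2 of [16] states that, in an additive standard Gaussian model, every polynomial of degree at most $D$ has mean squared error at least $\mathbb Ex^2-\Xi$, where
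$$\Xi=\sum_{d=0}^D\frac1{d!}\sum_{i_1,\dots,i_d}\operatorname{Cum}(x,Y_{i_1},\dots,Y_{i_d})^2 .$$
Here $i_1,\dots,i_d$ range over the entries of $Y$, and $\operatorname{Cum}$ is the joint cumulant. The term $d=0$ vanishes.

Put $\gamma=\Theta(S)/(\sigma^2\sqrt p)$ and $\Lambda_{ab}=\langle\theta_{k_a},\theta_{k_b}\rangle$. Given the labels, $Y$ is centered Gaussian with $\operatorname{Cov}(Y_{aj},Y_{bj'})=\gamma p^{-1/2}\Lambda_{ab}\mathbf 1\{j=j'\}$.

By the law of total cumulance, the terms with odd $d$ vanish. For $d=2e$, the tensor of cumulants is a sum of $(2e-1)!!$ tensors, one for each pairing. In each of them the column indices agree within pairs, which leaves $p^e$ choices. The triangle inequality and $((2e-1)!!)^2\le(2e)!$ give
$$\Xi\le\sum_{1\le e\le D/2}\gamma^{2e}\sum_{a_1,\dots,a_{2e}}\operatorname{Cum}\big(x,\Lambda_{a_1a_2},\dots,\Lambda_{a_{2e-1}a_{2e}}\big)^2 .$$

View the pairs $a_{2i-1}a_{2i}$ as the edges of a multigraph, with $v$ vertices other than 1 and 2. By independence, the cumulant vanishes unless each of these vertices is joined by a path to $\{1,2\}$. Assume this is so; then $v\le e$.

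For a set $\mathsf F$ of edges, let $\operatorname{rk}(\mathsf F)$ be the size of a maximal forest in $\mathsf F$ after identifying the vertices 1 and 2. Apply Proposition 2 to $\mathsf F$, taking as roots 1, 2 and one vertex in each component that contains neither. There are $\operatorname{rk}(\mathsf F)$ free vertices, so
$$\Big|\mathbb E\Big[\prod_{ab\in\mathsf F}\Lambda_{ab}\ \Big|\ k_1,k_2\Big]\Big|\le(2M)^{|\mathsf F|}\zeta^{\operatorname{rk}(\mathsf F)} .$$

The moment-cumulant formula writes the cumulant as a sum over partitions of its $e+1$ arguments. The absolute values of the coefficients sum to at most $(e+1)^e$. Rank is subadditive and the full edge set has rank $v$, so the ranks of the blocks of any partition sum to at least $v$. The cumulant is therefore at most $\mathbb E|x|\,(2M(e+1))^e\zeta^v$ in absolute value.

At most $n_{S'}^v(v+2)^{2e}$ index sequences have a given $v$, and $n_{S'}\zeta^2\le1$. Summing over $v\le e$,
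$$\Xi\le\operatorname{Var}(x)\sum_{e\ge1}(C\gamma MD^2)^{2e}.$$
Since $MD^2\le CD^4\ell$, the assumption on $\Theta(S)$ makes this at most $\varepsilon^2\operatorname{Var}(x)$. ∎

### B.8 Proof of Corollary 2

Part (ii) is Theorem 2 with $D=\ell^2$ and $\varepsilon=1/\ell$.

For (i), Chernoff's inequality shows that with probability at least $1-1/n$ each group $k\in S$ has a realized size in $[n_k/2,2n_k]$. The differences of centers span a space of dimension at most $K\le p/(C\ell)$. With probability at least $1-2e^{-cp}$, the singular values of $\Omega$ on that space lie in $[1/2,2]$.

On these events the realized configuration has $\Theta_*$ at least a constant times the original one. Given $\Omega$ and the labels, Hypothesis 1 holds with $\delta=0$ and $\omega(s)\le2\sigma^2\sqrt{ps}$ for $s\le n$. So no family of two or more groups is $L$-opaque. We conclude by Theorem 1(ii), with $n$ as the bound on the sample size. ∎

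## C Subgaussian controls

We use the following consequence of Theorem 2.1 in [18], which does not require independent coordinates. If $Y\sim\mathrm{subg}(\Sigma)$ is centered, then for all $x>0$,
$$\mathbb P\big[|Y|^2>2\operatorname{tr}\Sigma+3x|\Sigma|_{op}\big]\le e^{-x}.\tag{16}$$

**Proof of Lemma 1.** Fix $I$ with $|I|\le s$ and a unit vector $w\in\mathbb R^I$. By independence, $Y=E_I^Tw\sim\mathrm{subg}(\bar\Sigma)$ with $\bar\Sigma=\sum_aw_a^2\Sigma_a$. This matrix satisfies $|\bar\Sigma|_{op}\le\sigma^2$ and $|\bar\Sigma|_F\le\mathcal V^2$. By (16), each of the bounds
$$|\Pi Y|^2\le\sigma^2(6s+3x),\qquad|\Sigma_c^{1/2}Y|^2\le2\mathcal V^4+3\sigma^4x$$
fails with probability at most $e^{-x}$.

Let $I'$ be disjoint from $I$ with $|I'|\le s$, and let $Y'=E_{I'}^Tw'$ for a unit vector $w'$. Conditioning on $Y'$ and then applying (16), we get with probability at least $1-3e^{-x}$
$$\langle Y,Y'\rangle^2\le2x\,|\bar\Sigma^{1/2}Y'|^2\le2x(2\mathcal V^4+3\sigma^4x).$$

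Let $w,w'$ range over $1/4$-nets, each of size at most $9^s$. There are at most $e^{Cs\ell}$ choices of $(I,I',\Pi,c,w,w')$. Take $x=C's\ell$ with $C'$ large, and a union bound over these choices and over the integers $s\ge1$. With probability at least $1-1/n$, we obtain (b), (c) and
$$|E_IE_{I'}^T|_{op}\le C\ell\,\omega(s)\qquad\text{for all disjoint }I,I'\text{ of size at most }s.$$
Finally, the off-diagonal part of $E_IE_I^T$ is four times the average, over all $J\subset I$, of the blocks $E_JE_{I\setminus J}^T$ padded with zeros. This gives (a). ∎
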